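\documentclass[12pt]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist{nosep}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\relint}{relint}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{prob}{Problem}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem*{pf}{Proof}
\begin{document}

\title{Mean Dominance and the Resilience of Linear Systems\\ to Partial Loss of Control Authority}
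\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A thruster that fires on its own may be too strong to cancel, and its output may not be measured. We determine when a linear system with compact input sets can still be steered after such a malfunction. The answer involves a condition that we call mean dominance: along every nonzero adjoint solution that is bounded on the whole time axis, the controlled actuators must outweigh the faulty ones on time average. We prove that all targets can be reached from all states up to a uniform error if and only if the system is mean dominant and its spectrum is imaginary. The condition is the same for a controller that knows the future undesirable input, and then makes no error, as for one that only receives delayed and noisy samples of the state. For causal controllers and an arrival time chosen in advance, we also characterize when the error can be made arbitrarily small and, if the control set is a polytope, when it can be made zero. The last result extends the resilience theorem of Bouvier and Ornik to asymmetric actuators and corrects its necessity part. We illustrate the conditions on linearized orbital dynamics and on several small systems.
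\end{abstract}

\section{Introduction}

In 2021 the thrusters of the Nauka module fired without command and turned the International Space Station out of its attitude. Bouvier and Ornik \cite{BO} model such a \emph{partial loss of control authority} by $\dot x = Ax + Bu + Cw$, where the control $u$ and the undesirable input $w$ range over unit cubes $\cU$ and $\cW$, and $w$ is measured in real time. Their main result \cite[Theorem~6]{BO} asserts that every target can be reached despite $w$ if and only if the spectrum of $A$ is imaginary and the Minkowski difference $\cZ = B\cU \ominus (-C\cW)$ passes a rank test and an eigenvector test. It is derived from the theorems of H\'ajek \cite{Hajek} and Brammer \cite{Brammer}, and its controller cancels $Cw(t)$ at the instant it occurs. Our objective is to find what remains achievable when this cancellation is impossible, because the faulty actuators are too strong, unmonitored, or unidentified.

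Later work in resilience theory covers parts of this question. The paper \cite{Delay} allows a delay and gives a sufficient condition, which requires $B\cU \ominus (-e^{At}C\cW) \neq \emptyset$ for some $t$ at least equal to the delay. The paper \cite{Network} bounds the state of an overpowered subsystem whose matrix is Hurwitz.

Neighboring theories give further partial answers. Saturated feedback keeps the state bounded under particular classes of sustained disturbances \cite{Wang}. Support functions evaluated along the modes of a discrete-time system give sufficient conditions for every controller to fail \cite{Trodden}. Constrained max-min controllability \cite{SE} concerns controllers to which $w$ is announced. We are not aware of an earlier necessary and sufficient condition for reaching all targets with a bounded error by feedback.

Our condition, \emph{mean dominance}, compares the two groups of actuators on time average. We work with arbitrary compact input sets, and the inputs may be coupled provided that Isaacs' condition holds. This work makes three contributions.
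Firstly, we prove that all targets can be reached up to a uniform error if and only if $A$ has imaginary spectrum and the system is mean dominant (Theorem~\ref{thm:bounded}). Foresight of $w$ does not relax this condition, and neither delay, sampling, bounded noise, nor the absence of actuator sensors tightens it. With unit cubes and a fixed fault, the controller need not know which actuators have failed.
Secondly, for causal controllers and an arrival time independent of $w$, we prove that the error can be made arbitrarily small if and only if, in addition, $\cZ \neq \emptyset$ (Theorem~\ref{thm:approx}). No rank test is involved. Both results have counterparts for stabilization (Theorem~\ref{thm:stab}).
Thirdly, in the setting of the second result, with additive inputs and a polytopic control set, we characterize exact resilience (Theorem~\ref{thm:exact}). It follows that the condition of \cite{BO} is sufficient but not necessary under the definition given there.

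Our proofs borrow several ideas. Fedorov and Ovseevich \cite{FO} damp undisturbed oscillators using averaged support functions and a gradient that nearly solves the adjoint equation. Our gain matrix is the low-gain design of Zhou, Duan and Lin \cite{ZDL}. The borderline case of the necessity proof is a continuous-time form of a lemma of Peres \cite{Peres}. Small errors are obtained by extremal aiming at a guide, a method of Krasovskii and Subbotin \cite{KS}. Our subspace recursion is in the spirit of geometric control \cite{Wonham}.

Section~\ref{sec:problem} sets up the model and Section~\ref{sec:background} collects the known results that we need. Section~\ref{sec:stab} treats the origin as a target and Section~\ref{sec:reach} treats arbitrary targets. Section~\ref{sec:delay} bounds from below the error caused by a delay, and Section~\ref{sec:examples} works out examples.

\textit{Notation:} We write $\|\cdot\|$ for the Euclidean and induced norms, $\lambda(A)$ for the spectrum of $A$, and $\mathcal{C}(A,B)$ for the controllability matrix. A relation such as $Re(\lambda(A)) \le 0$ applies to every eigenvalue. The integer $\nu$ is the size of the largest Jordan block of $A$ on the imaginary axis, with $\nu = 0$ if there is none. The set of measurable signals from $[0,\infty)$ to $\mathcal{X}$ is $\cF(\mathcal{X})$, and differential relations hold almost everywhere. The Minkowski sum is $\oplus$, and $\mathcal{X} \ominus \mathcal{Y} := \{z : \{z\} \oplus \mathcal{Y} \subseteq \mathcal{X}\}$. A set $\mathcal{X}$ is symmetric if $\mathcal{X} = -\mathcal{X}$. Polytopes are convex, and $e_i$ is the $i$-th basis vector.

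\section{Problem Statement}\label{sec:problem}

The malfunctioning system is
\begin{equation}\label{eq:sys}
    \dot x(t) = Ax(t) + f\big(u(t), w(t)\big), \quad x(0) = x_0 \in \R^n, \quad u \in \cF(\cU), \quad w \in \cF(\cW),
\end{equation}
where $\cU$ and $\cW$ are nonempty compact subsets of Euclidean spaces and $f$ is continuous. We assume throughout Isaacs' condition
\begin{equation}\label{eq:g}
    g(\eta) := \max_{u \in \cU} \min_{w \in \cW} \eta^\top f(u,w) = \min_{w \in \cW} \max_{u \in \cU} \eta^\top f(u,w) \quad \text{for all } \eta \in \R^n.
\end{equation}
Thus $g(\eta)$ is the net authority of the controller in direction $\eta$, and it may be negative. Fix $M \ge 1$ with $\|f\| \le M$. The function $g$ is positively homogeneous and $M$-Lipschitz. Let $\kappa(\eta) \in \cU$ and $\omega(\eta) \in \cW$ be Borel choices of outer optimizers in \eqref{eq:g}, for instance the lexicographically smallest ones. For all $u$, $w$, $\eta$ and $\hat\eta$ we then have
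\begin{equation}\label{eq:saddle}
    \eta^\top f\big(u, \omega(\eta)\big) \le g(\eta), \qquad \eta^\top f\big(\kappa(\hat\eta), w\big) \ge g(\eta) - 2M\|\eta - \hat\eta\|.
\end{equation}
We also define $\cZ := \{ z \in \R^n : \eta^\top z \le g(\eta) \text{ for all } \eta \in \R^n\}$.

Condition \eqref{eq:g} is automatic in the two models that motivate us. In the \emph{additive} model $f = Bu + Cw$, we have $g(\eta) = \max_u \eta^\top Bu + \min_w \eta^\top Cw$ and $\cZ = \co(B\cU) \ominus (-C\cW)$. For the unit cubes of \cite{BO} this gives $g(\eta) = \|B^\top \eta\|_1 - \|C^\top \eta\|_1$.

In the \emph{unidentified} model, commands $u \in [-1,1]^q$ are sent to all columns $\bar B_1, \dots, \bar B_q$ of a matrix $\bar B$. The actuators of a set $J$ ignore them and output values $w_j \in [-1,1]$, so that
\begin{equation}\label{eq:unid}
    f = \sum_{j \notin J} \bar B_j u_j + \sum_{j \in J} \bar B_j w_j .
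\end{equation}
The set $J$ may be fixed. It may also vary in time within a given family, in which case its indicator vector is part of the undesirable input. In both cases \eqref{eq:g} holds, since $\kappa(\eta) = \sign(\bar B^\top \eta)$ is a best response to every undesirable input.

We compare two very different amounts of information.

\begin{defn}
    A \emph{causal controller} is a map $\cF(\cW) \to \cF(\cU)$ such that, for every $t$, undesirable inputs that agree on $[0,t)$ produce controls that agree almost everywhere on $[0,t)$.
\end{defn}

\begin{defn}
    Let $\tau > 0$, $D \ge 0$ and $k^- := \max(k-1, 0)$. A \emph{$(\tau,D)$-feedback} receives $y_0 = x_0$ and samples $y_k$ with $\|y_k - x(k\tau)\| \le D$. On $[k\tau, (k+1)\tau)$ it applies a measurable control determined by $y_0, \dots, y_{k^-}$.
\end{defn}

A causal controller may use the current value $w(t)$, as in \cite{BO}. A $(\tau,D)$-feedback never sees $w$, its samples arrive one period late, and its guarantees must hold for all measurement errors. When these errors vanish, it is a causal controller.

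\begin{defn}\label{def:res}
    Let $\rho \ge 0$. System \eqref{eq:sys} is \emph{$\rho$-resilient} for a class of controllers if, for all $x_0, x_{tg} \in \R^n$, there are $T \ge 0$ and a controller in the class such that $\|x(T) - x_{tg}\| \le \rho$ for all $w \in \cF(\cW)$. It is \emph{$\rho$-stabilizable} if, for all $x_0$, there are $T \ge 0$ and a controller in the class such that $\|x(t)\| \le \rho$ for all $t \ge T$ and all $w \in \cF(\cW)$.
\end{defn}

Resilience in the sense of \cite{BO} is causal $0$-resilience with $T$ allowed to depend on $w$. Corollary~\ref{cor:sym} will show that this freedom changes nothing in the setting of \cite{BO}. We ask three questions, from the least to the most demanding.

\begin{prob}\label{p1}
    When is system \eqref{eq:sys} $\rho$-resilient, or $\rho$-stabilizable, for some finite $\rho$?
\end{prob}

\begin{prob}\label{p2}
    When is it $\rho$-resilient, or $\rho$-stabilizable, for every $\rho > 0$?
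\end{prob}

\begin{prob}\label{p3}
    When is it $0$-resilient for causal controllers?
\end{prob}

\section{Background Results}\label{sec:background}

Reference trajectories will come from a special case of Corollaries~3.6 and~3.7 of \cite{Brammer}.

\begin{thm}[Controllability with small inputs \cite{Brammer}]\label{thm:Brammer}
    Consider $\dot r = Ar + Bv$ with $\rank \mathcal{C}(A,B) = n$ and $\|v\| \le c$, where $c > 0$. If $Re(\lambda(A)) \le 0$, every state can be driven to the origin in finite time. If $Re(\lambda(A)) = 0$, every state can be driven to every state.
\end{thm}

By waiting at the origin, these transfers can be given any sufficiently long duration. Moreover, all states of a bounded set can be driven to the origin in a common time: enclose the set in a simplex and take convex combinations of the controls of its vertices.

The next statement combines the convexity and compactness theorems of \cite{Aumann} with Filippov's selection lemma.

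\begin{thm}[Convexity of reachable sets \cite{Aumann}]\label{thm:Aumann}
    Let $F : [0,h] \times \cU \to \R^n$ be bounded, measurable in its first argument and continuous in its second. Then $\big\{ \int_0^h F(t,u(t))\,dt : u \in \cF(\cU) \big\}$ is convex and compact.
\end{thm}

Finally, we recall a classical averaging fact. Let $S$ be a real matrix, diagonalizable over $\mathbb{C}$ with imaginary eigenvalues. The maps $e^{St}$ are isometries of some Euclidean norm. For every continuous $F$, the averages
\begin{equation}\label{eq:avg}
    \frac{1}{L} \int_s^{s+L} F(e^{St} y)\, dt
\end{equation}
converge as $L \to \infty$ to a limit independent of $s$, uniformly for $s \in \R$ and $y$ in a bounded set. Indeed, for polynomial $F$ the integrand is a trigonometric polynomial with fixed frequencies, and the general case follows by uniform approximation.

\section{Resilient Stabilizability}\label{sec:stab}

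We begin with an obstruction that applies to all controllers, and then construct feedbacks that succeed whenever it is absent. Let $\cE$ be the space of vectors $\eta$ such that $e^{-A^\top t}\eta$ is bounded for $t \in \R$. It is spanned by the real and imaginary parts of the eigenvectors of $A^\top$ with imaginary eigenvalues. The averaging fact applies to the restriction of $-A^\top$ to $\cE$, so the limit below exists.

\begin{defn}
    System \eqref{eq:sys} is \emph{mean dominant} if
    \begin{equation*}
        \bar g(\eta) := \lim_{L \to \infty} \frac{1}{L} \int_0^L g\big(e^{-A^\top t}\eta\big)\, dt > 0 \quad \text{for all } \eta \in \cE \setminus \{0\}.
    \end{equation*}
\end{defn}

\begin{prop}\label{prop:nec}
    Suppose there is $\rho \ge 0$ such that, for all $x_0$ and all $w \in \cF(\cW)$, some $u \in \cF(\cU)$ and $T \ge 0$ give $\|x(T)\| \le \rho$. Then $Re(\lambda(A)) \le 0$ and system \eqref{eq:sys} is mean dominant.
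\end{prop}
\begin{pf}
    Let $A^\top \ell = \lambda \ell$ with $\|\ell\| = 1$ and $\sigma := Re(\lambda) > 0$. Then $|\ell^\top x(t)| \ge e^{\sigma t} (|\ell^\top x_0| - M/\sigma)$. For a suitable $x_0$ this exceeds $\rho$ at all times, a contradiction.

    Now suppose that $\bar g(\eta_0) \le 0$ for some $\eta_0 \in \cE \setminus \{0\}$. For each integer $k \ge 1$, the function $t \mapsto \int_0^t g(e^{-A^\top s}\eta_0)\,ds - t/k$ tends to $-\infty$, so it attains its maximum over $[0,\infty)$ at some $t_k$. The vector $\eta_k := e^{-A^\top t_k}\eta_0$ therefore satisfies $\int_0^t g(e^{-A^\top s}\eta_k)\,ds \le t/k$ for all $t \ge 0$. The flow preserves a norm on $\cE$, so a subsequence of $(\eta_k)$ converges to some $\eta_* \in \cE \setminus \{0\}$. With $\eta(t) := e^{-A^\top t}\eta_*$ we obtain $\int_0^t g(\eta(s))\,ds \le 0$ for all $t \ge 0$.

    Choose $w(t) := \omega(\eta(t))$ and $x_0 := -R\eta_*$ with $R > 0$. For every control, \eqref{eq:saddle} gives $\frac{d}{dt} \eta^\top x = \eta^\top f \le g(\eta)$. Hence $\eta(t)^\top x(t) \le -R\|\eta_*\|^2$ for all $t \ge 0$. Since $\eta(\cdot)$ is bounded, a large $R$ yields $\|x(t)\| > \rho$ at all times, a contradiction. $\quad\blacksquare$
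\end{pf}

The converse faces two difficulties. The function $g$ may be negative, so a Lyapunov function need not decrease at every instant. Also, mean dominance says nothing about generalized eigenvectors. Lemma~\ref{lem:window} of Appendix~\ref{apx} removes the second difficulty by extending the average inequality to all adjoint solutions. We remove the first with a quadratic form whose gradient nearly solves the adjoint equation, whatever the inputs are.

\begin{prop}\label{prop:gain}
    Let $Re(\lambda(A)) \le 0$ and let system \eqref{eq:sys} be mean dominant. There are constants $c \in (0,M]$ and $K_0 \ge 1$, and matrices $P_\eps$ depending only on $A$ and $\eps \in (0,1]$, with the following properties.
    \begin{enumerate}[label=(\roman*)]
        \item $\|P_\eps e^{At}\| \le 2n\eps$ for $0 \le t \le 1/(n\eps)$.
        \item Let $d \ge 0$ and $\eps \le 1/(K_0(1+d))$. Suppose that $\xi(0) = 0$ and that, on an interval $[0,t_1]$,
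        \begin{equation}\label{eq:error}
            \dot\xi = A\xi + v - \phi, \quad \|v\| \le c/2, \quad \|\phi\| \le M, \quad (P_\eps\xi)^\top \phi \ge g(P_\eps\xi) - \eps d.
        \end{equation}
        Then $\|\xi(t)\| < K_0\, \eps^{-\nu}$ on $[0,t_1]$.
    \end{enumerate}
\end{prop}
\begin{pf}
    Assume first that $Re(\lambda(A)) = 0$, and take $c$ and $h$ from Lemma~\ref{lem:window}. Following \cite{ZDL}, set
    \begin{equation*}
        G := \int_0^\infty e^{-\eps t} e^{-At} e^{-A^\top t}\, dt, \qquad P = P_\eps := G^{-1}.
    \end{equation*}
    These matrices are positive definite. Since $\|e^{-At}\| = O\big((1+t)^{\nu-1}\big)$, we have $\|G\| = O(\eps^{1-2\nu})$. Integrating the derivative of the integrand gives $AG + GA^\top + \eps G = I$. Consequently
    \begin{equation}\label{eq:Riccati}
        PA + A^\top P = P^2 - \eps P,
    \end{equation}
    and $P = A + GA^\top G^{-1} + \eps I$. As $\tr A = 0$, it follows that $\|P\| \le \tr P = n\eps$. Writing $V := \xi^\top P\xi$ and $\eta := P\xi$, we thus have $\|\eta\|^2 \le n\eps V$.

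    Along $\dot\xi = A\xi$, equation \eqref{eq:Riccati} gives $\dot V \le \|\eta\|^2 \le n\eps V$. Hence $\|Pe^{At}\|^2 \le (n\eps)^2 e^{n\eps t}$, which proves (i).

    Along \eqref{eq:error}, equation \eqref{eq:Riccati} gives
    \begin{equation}\label{eq:Vdot}
        \dot V = -\eps V + \|\eta\|^2 + 2\eta^\top(v - \phi), \qquad \dot\eta + A^\top \eta = (P - \eps I)\eta + P(v - \phi).
    \end{equation}
    Let $K_1 := 6nM^2 h e^{\|A\|h}$ and $V_* := c^2/(n\eps)$. Take $K_0$ so large that the restriction on $\eps$ implies $V_* \ge 4(K_1 + d)$ for all $d \ge 0$. We claim that $V < V_*$ on $[0,t_1]$.

    Otherwise, let $t_*$ be the first time at which $V = V_*$. On $[0,t_*]$ we have $\|\eta\| \le c$, so \eqref{eq:error} and \eqref{eq:Vdot} yield
    \begin{equation}\label{eq:three}
        \dot V \le 4Mc, \qquad \|\dot\eta + A^\top\eta\| \le 3nM\eps, \qquad \dot V \le -\eps V + 2\big(c\|\eta\| - g(\eta)\big) + 2\eps d.
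    \end{equation}
    Since $4Mch \le K_1 \le V_*/2$, the first inequality shows that $t_* > h$ and that $V \ge V_*/2$ on $\mathcal{I} := [t_* - h, t_*]$. By the second inequality, $\eta$ stays on $\mathcal{I}$ within distance $3nM\eps h e^{\|A\|h}$ of the exact adjoint solution having the same value at $t_* - h$. The function $c\|\cdot\| - g$ is $2M$-Lipschitz, and by Lemma~\ref{lem:window} its integral along that solution is nonpositive. Therefore $\int_{\mathcal{I}} (c\|\eta\| - g(\eta))\,dt \le \eps h K_1$. Integrating the third inequality of \eqref{eq:three} now gives
    \begin{equation*}
        0 < V(t_*) - V(t_* - h) \le \eps h \big( -V_*/2 + 2K_1 + 2d \big) \le 0.
    \end{equation*}
    This contradiction proves the claim. Then $\|\xi\|^2 \le \|G\| V_* = O(\eps^{-2\nu})$, and (ii) holds after enlarging $K_0$.

    In the general case, the component of $\xi$ in the stable subspace of $A$ is bounded by a constant, because $\|v - \phi\| \le 2M$. If $A$ is Hurwitz, it suffices to take $P_\eps = 0$. Otherwise, let $\Pi$ be a matrix with orthonormal rows whose kernel is the stable subspace. Then $\Pi A = A_c \Pi$, where $A_c$ has imaginary spectrum and largest Jordan block of size $\nu$. The system $(A_c, \Pi f)$ has net authority $g(\Pi^\top \cdot)$, and it is mean dominant since $e^{-A^\top t}\Pi^\top = \Pi^\top e^{-A_c^\top t}$. Let $P_c$ be its gain matrix and set $P_\eps := \Pi^\top P_c \Pi$. Property (i) is inherited. If $\xi$ satisfies \eqref{eq:error}, then $\Pi\xi$ satisfies \eqref{eq:error} for the reduced system, so $\|\Pi\xi\| = O(\eps^{-\nu})$. Adding the bound on the stable component gives (ii). $\quad\blacksquare$
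\end{pf}

The slack $\eps d$ in \eqref{eq:error} is what absorbs delay and noise, because the gain is itself of order $\eps$.

\begin{prop}\label{prop:track}
    Under the assumptions of Proposition~\ref{prop:gain}, there is a constant $K$ with the following property. For all $\tau > 0$, $D \ge 0$, and every reference $\dot r = Ar + v$ with $r(0) = x_0$ and $\|v\| \le c/2$, some $(\tau,D)$-feedback ensures $\|x(t) - r(t)\| \le K(1 + \tau + D)^\nu$ for all $t \ge 0$.
\end{prop}
\begin{pf}
    Let $d := 4nM(D + 2M\tau)$ and $\eps := 1/(K_0(1+d))$, so that $2\tau \le 1/(n\eps)$. For $t \in [k\tau, (k+1)\tau)$, put $s := k^-\tau$ and apply
    \begin{equation}\label{eq:feedback}
        u(t) := \kappa\big(\hat\eta(t)\big), \qquad \hat\eta(t) := P_\eps \big( r(t) - e^{A(t-s)} y_{k^-} \big).
    \end{equation}
    With $\xi := r - x$ we have
    \begin{equation*}
        \hat\eta(t) - P_\eps\xi(t) = P_\eps e^{A(t-s)}\big(x(s) - y_{k^-}\big) + \int_s^t P_\eps e^{A(t-\sigma)} f\big(u(\sigma), w(\sigma)\big)\, d\sigma.
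    \end{equation*}
    Since $t - s \le 2\tau$, Proposition~\ref{prop:gain}(i) bounds the norm of this vector by $2n\eps(D + 2M\tau)$. By \eqref{eq:saddle}, conditions \eqref{eq:error} hold with $\phi = f(u,w)$. Hence $\|\xi\| < K_0^{1+\nu}(1+d)^\nu$ at all times. $\quad\blacksquare$
\end{pf}

To obtain small errors, we let the controller simulate a copy of \eqref{eq:error}, shrink it by a factor $\theta$, and aim at the result.

\begin{prop}\label{prop:guide}
    Under the assumptions of Proposition~\ref{prop:gain}, let $z \in \cZ$, $R := K_0(2K_0)^\nu$ and $\theta_0 \in (0,1]$. There are $\tau, D > 0$ with the following property. If $\theta : [0,\infty) \to [\theta_0, 1]$ is Lipschitz with $|\dot\theta| \le c\,\theta/(8R)$, and
    \begin{equation}\label{eq:ref}
        \dot r = Ar + (1-\theta)z + \theta v_0, \quad r(0) = x_0, \quad \|v_0\| \le c/4,
    \end{equation}
    then some $(\tau,D)$-feedback ensures $\|x(t) - r(t)\| \le (R+1)\theta(t)$ for all $t \ge 0$.
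\end{prop}
\begin{pf}
    Let $\eps := 1/(2K_0)$, $a := \|A\| + 1$ and $\beta := \theta_0 \min\{1, c/(16a)\}$. Choose $\tau, D > 0$ so small that, with $\mu := D + 2\tau(3a + 2M)$,
    \begin{equation}\label{eq:small}
        D \le \beta, \qquad 4nM(aR + 2M)\tau \le 1, \qquad (a + 2M)\mu < \beta^2.
    \end{equation}
    The controller keeps an internal state $\xi$ with $\xi(0) = 0$. We define the mismatch $\zeta := r - \theta\xi - x$ and its available estimate $\hat\zeta_k := (r - \theta\xi)(k^-\tau) - y_{k^-}$. On $[k\tau, (k+1)\tau)$ the controller applies $u := \kappa(\hat\zeta_k)$ and integrates the linear equation $\dot\xi = A\xi + v - \phi$, where
    \begin{equation*}
        v := v_0 + \theta^{-1}\big( (A+I)\hat\zeta_k - \dot\theta\xi \big), \qquad \phi := f\big( \kappa(P_\eps\xi(k\tau)),\, \omega(\hat\zeta_k) \big).
    \end{equation*}
    Substitution gives $\zeta(0) = 0$ and
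    \begin{equation}\label{eq:zeta}
        \dot\zeta = A\zeta - (A+I)\hat\zeta_k + b, \qquad b := (1-\theta)z + \theta\phi - f(u,w).
    \end{equation}
    From $z^\top z \le g(z)$ we get $\|z\| \le M$, so $\|b\| \le 2M$. By \eqref{eq:saddle} and the definition of $\cZ$, both $\hat\zeta_k^\top z$ and $\hat\zeta_k^\top \phi$ are at most $g(\hat\zeta_k)$, while $\hat\zeta_k^\top f(u,w) \ge g(\hat\zeta_k)$. Thus $\hat\zeta_k^\top b \le 0$.

    Suppose there is a first time $t_*$ at which $\|\xi\| = R$ or $\|\zeta\| = \beta$. On $[0,t_*]$ we have $\|\hat\zeta_k\| \le 2\beta$, so $\|v\| \le c/4 + c/8 + c/8 = c/2$ and $\|\dot\xi\| \le aR + 2M$. Using $\|P_\eps\| \le 2n\eps$ with \eqref{eq:saddle} and \eqref{eq:small}, we see that \eqref{eq:error} holds with $d = 1$. Hence $\|\xi(t_*)\| < R$.

    On the same interval \eqref{eq:zeta} gives $\|\dot\zeta\| \le 3a + 2M$, so $\|\zeta - \hat\zeta_k\| \le \mu$. Writing $\dot\zeta = -\zeta + (A+I)(\zeta - \hat\zeta_k) + b$ and using $\zeta^\top b \le (\zeta - \hat\zeta_k)^\top b$, we find
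    \begin{equation*}
        \tfrac{1}{2} \tfrac{d}{dt}\|\zeta\|^2 \le -\|\zeta\|^2 + (a + 2M)\mu.
    \end{equation*}
    Therefore $\|\zeta(t_*)\|^2 \le (a + 2M)\mu < \beta^2$, and $t_*$ cannot exist. We conclude that $\|x - r\| \le \theta R + \beta \le (R+1)\theta$ at all times. $\quad\blacksquare$
\end{pf}

\begin{thm}[Resilient stabilizability conditions]\label{thm:stab}
    The following statements about system \eqref{eq:sys} are equivalent.
    \begin{enumerate}[label=(\alph*)]
        \item There is $\rho$ such that, for all $x_0$ and $w$, some $u$ and $T$ give $\|x(T)\| \le \rho$.
        \item For all $\tau > 0$ and $D \ge 0$, it is $\rho$-stabilizable by $(\tau,D)$-feedback for some $\rho$.
        \item $Re(\lambda(A)) \le 0$ and it is mean dominant.
    \end{enumerate}
    Moreover, it is $\rho$-stabilizable by causal controllers for every $\rho > 0$ if and only if (c) holds and $0 \in \cZ$. Each $\rho > 0$ is then achieved by $(\tau,D)$-feedback for some $\tau, D > 0$.
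\end{thm}
\begin{pf}
    Clearly (b) implies (a), and (a) implies (c) by Proposition~\ref{prop:nec}. Under (c), Theorem~\ref{thm:Brammer} with $B = I$ gives a reference with $\|v\| \le c/2$ that goes from $x_0$ to the origin and stays there. Proposition~\ref{prop:track} then yields (b).

    If in addition $0 \in \cZ$, we apply Proposition~\ref{prop:guide} with $z = 0$ and $\theta \equiv \theta_0 := \min\{1, \rho/(R+1)\}$, to a reference driven to the origin by inputs of norm at most $\theta_0 c/4$. If $0 \notin \cZ$, some unit vector $\eta$ has $g(\eta) < 0$. Take $w \equiv \omega(\eta)$ and $\rho > 0$ with $\|A\|\rho + g(\eta) < 0$. A trajectory remaining in the ball of radius $\rho$ would satisfy $\eta^\top x \to -\infty$, which is impossible. $\quad\blacksquare$
\end{pf}

This answers the stabilization half of Problems~\ref{p1} and \ref{p2}. We turn to arbitrary targets.

\section{Resilient Reachability}\label{sec:reach}

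Our main theorem states that the best informed and the poorly informed controllers succeed on exactly the same systems.

\begin{thm}[Resilience with bounded error]\label{thm:bounded}
    The following statements about system \eqref{eq:sys} are equivalent.
    \begin{enumerate}[label=(\alph*)]
        \item There is $\rho$ such that, for all $x_0$, $x_{tg}$ and $w$, some $u$ and $T$ give $\|x(T) - x_{tg}\| \le \rho$.
        \item For all $x_0$ and $x_{tg}$ there is $T$ such that, for every $w$, some $u$ gives $x(T) = x_{tg}$.
        \item For all $\tau > 0$ and $D \ge 0$, it is $\rho$-resilient by $(\tau,D)$-feedback for some $\rho$.
        \item $Re(\lambda(A)) = 0$ and it is mean dominant.
    \end{enumerate}
    When they hold, there are constants $h$ and $K$, depending only on the system, such that $u(t)$ in (b) needs only $w([0,t+h])$ and one can take $\rho = K(1 + \tau + D)^\nu$ in (c).
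\end{thm}
\begin{pf}
    Each of (b) and (c) implies (a). Under (a), Proposition~\ref{prop:nec} gives mean dominance and $Re(\lambda(A)) \le 0$. If $A^\top\ell = \lambda\ell$ with $\|\ell\| = 1$ and $Re(\lambda) < 0$, then every trajectory from the origin satisfies $|\ell^\top x| \le M/|Re(\lambda)|$, which contradicts (a). Hence (d) holds.

    Assume (d), and take $c$ and $h$ from Lemma~\ref{lem:window}. Theorem~\ref{thm:Brammer} gives a reference $\dot r = Ar + v$ with $\|v\| \le c/2$ going from $x_0$ to $x_{tg}$ in a time $T$ that is a multiple of $h$. Proposition~\ref{prop:track} yields (c) with the stated $\rho$.

    To prove (b), fix $w$. By Theorem~\ref{thm:Aumann}, the set $\mathcal{R}$ of all integrals $\int_0^h e^{A(h-t)} f(u(t),w(t))\,dt$ is convex and compact. Given $\eta_1 \in \R^n$, let $\eta(t) := e^{A^\top(h-t)}\eta_1$. The control $\kappa(\eta(t))$ and Lemma~\ref{lem:window} show that
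    \begin{equation*}
        \max_{y \in \mathcal{R}} \eta_1^\top y \ \ge\ \int_0^h g(\eta(t))\,dt \ \ge\ c\int_0^h \|\eta(t)\|\,dt \ \ge\ \eta_1^\top \int_0^h e^{A(h-t)} v(t)\,dt.
    \end{equation*}
    By the separation theorem, $\int_0^h e^{A(h-t)}v(t)\,dt \in \mathcal{R}$. Thus a control depending only on $w([0,h])$ achieves $x(h) = r(h)$. Repeating the argument on each following interval of length $h$ gives $x(T) = x_{tg}$. $\quad\blacksquare$
\end{pf}

In the unidentified model, feedback \eqref{eq:feedback} reads $u = \sign(\bar B^\top \hat\eta)$ and makes no reference to the faulty set. Fault isolation is therefore unnecessary.

\begin{cor}\label{cor:universal}
    Given $A$ and $\bar B$, let $\mathcal{J}$ be the family of all fixed sets $J$ for which model \eqref{eq:unid} satisfies Theorem~\ref{thm:bounded}(a). There is $K$ such that, for all $\tau$, $D$, $x_0$ and $x_{tg}$, one time $T$ and one $(\tau,D)$-feedback ensure $\|x(T) - x_{tg}\| \le K(1 + \tau + D)^\nu$ simultaneously for all $J \in \mathcal{J}$.
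\end{cor}
\begin{pf}
    These finitely many systems share $\kappa$ and $P_\eps$, and admit a common $M$. Proposition~\ref{prop:gain} remains true when $c$ decreases or $K_0$ increases, so they also admit common constants. The reference and feedback \eqref{eq:feedback} are then independent of $J$. $\quad\blacksquare$
\end{pf}

If $J$ can change over time, Theorem~\ref{thm:bounded} still applies, with $g$ the minimum of the net authorities over the allowed sets $J$. Next, we show that $\cZ$ decides whether the error can be made small.

\begin{thm}[Resilience with arbitrarily small error]\label{thm:approx}
    System \eqref{eq:sys} is $\rho$-resilient by causal controllers for every $\rho > 0$ if and only if $Re(\lambda(A)) = 0$, it is mean dominant, and $\cZ \neq \emptyset$. Each $\rho > 0$ is then achieved by $(\tau,D)$-feedback for some $\tau, D > 0$. If $g$ is even, the three conditions remain necessary when the arrival time may depend on $w$.
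\end{thm}
\begin{pf}
    Both necessity statements follow from the implication from (a) to (d) in Theorem~\ref{thm:bounded} and from Lemma~\ref{lem:empty}.

    For sufficiency, take $z \in \cZ$, $\theta_0 := \min\{1, \rho/(R+1)\}$, and $\tau$, $D$ from Proposition~\ref{prop:guide}. We build a reference \eqref{eq:ref} in two phases. During the second phase, $v_0 = 0$ and $\theta$ decreases from $1$ to $\theta_0$ according to $\dot\theta = -c\,\theta/(8R)$. Integrating \eqref{eq:ref} backward from $x_{tg}$ determines the state $x_1$ at which this phase must start. During the first phase $\theta = 1$, and Theorem~\ref{thm:Brammer} provides $v_0$ driving $r$ from $x_0$ to $x_1$. At the end $T$ of the second phase, Proposition~\ref{prop:guide} gives $\|x(T) - x_{tg}\| \le (R+1)\theta_0 \le \rho$. $\quad\blacksquare$
\end{pf}

Problems~\ref{p1} and \ref{p2} are now solved. For Problem~\ref{p3} we restrict ourselves to the additive model with $\cU$ a polytope. Given a subspace $\cS$, the inputs that can be enforced modulo $\cS$ form the convex set
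\begin{equation*}
    \cZ(\cS) := (B\cU \oplus \cS) \ominus (-C\cW).
\end{equation*}
Let $\cS_0 := \{0\}$, and let $\cS_{k+1}$ be the smallest $A$-invariant subspace containing all differences of elements of $\cZ(\cS_k)$. If $\cZ = \emptyset$, every $\cS_k$ is zero. Otherwise $\cZ \oplus \cS_k \subseteq \cZ(\cS_k)$ gives $\cS_k \subseteq \cS_{k+1}$. In both cases $\cS_{n+1} = \cS_n$.

\begin{thm}[Exact resilience condition]\label{thm:exact}
    Let $f = Bu + Cw$, with $\cU$ a polytope and $\cW$ compact. System \eqref{eq:sys} is $0$-resilient by causal controllers if and only if $Re(\lambda(A)) = 0$, it is mean dominant, and $\cS_n = \R^n$.
\end{thm}
\begin{pf}
    Assume $0$-resilience. Theorem~\ref{thm:approx} gives the first two conditions and a point $z \in \cZ$. Suppose that $\cS_n \neq \R^n$, and let a causal controller drive $x_0 = 0$ to $x_{tg}$ at time $T$ for all $w$. Lemma~\ref{lem:evade}, applied to the solution of $\dot r = Ar + z$ with $r(T) = x_{tg}$, forces $r(0) \in \cS_n$. Thus, modulo $\cS_n$, every target lies on the forward trajectory of $\dot r = Ar + z$ issued from $0$. This trajectory cannot cover $\R^n/\cS_n$. Indeed, it is monotone if the quotient has dimension one, and has measure zero otherwise. Hence $\cS_n = \R^n$.

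    Conversely, assume the three conditions. By Theorem~\ref{thm:bounded}, the system is $\rho_n$-resilient by causal controllers for some $\rho_n$. We remove the remaining error in stages $k = n-1, \dots, 0$. Pick $z_k \in \relint \cZ(\cS_k)$. During stage $k$ the reference obeys $\dot r = Ar + z_k$, and we set $\xi := x - r$. Suppose that the stage begins with $\xi \in \cS_{k+1}$ and $\|\xi\| \le \rho_{k+1}$.

    The set $\cZ(\cS_k) - z_k$ contains a ball centered at $0$ of its own span, and this span generates $\cS_{k+1}$ under $A$. We apply Theorem~\ref{thm:Brammer} on $\cS_{k+1}$. It gives a duration $T_k$, common to all such initial errors, and a signal $z(t) \in \cZ(\cS_k)$ for which
    \begin{equation*}
        \dot{\tilde\xi} = A\tilde\xi + z(t) - z_k
    \end{equation*}
    drives the initial error to $0$ in time $T_k$. By definition of $\cZ(\cS_k)$, some $u \in \cU$ satisfies $Bu + Cw(t) - z(t) \in \cS_k$. The controller applies the one of least norm, which is a measurable and causal choice. As $\cS_k$ is $A$-invariant, $\xi - \tilde\xi$ remains in $\cS_k$. The stage therefore ends with
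    \begin{equation*}
        \xi \in \cS_k, \qquad \|\xi\| \le \rho_k := e^{\|A\|T_k}\big( \rho_{k+1} + (M + \|z_k\|)T_k \big).
    \end{equation*}
    After stage $0$ we have $\xi = 0$.

    The durations $T_k$ depend neither on $w$ nor on the position of the reference. We can thus integrate the reference backward from $x_{tg}$ through all stages, obtaining a starting point $x_1$. The controller first brings the state within $\rho_n$ of $x_1$ and then runs the stages. $\quad\blacksquare$
\end{pf}

\begin{cor}\label{cor:sym}
    In Theorem~\ref{thm:exact}, let $\cU$ and $\cW$ also be symmetric. Then resilience in the sense of \cite{BO} and causal $0$-resilience are both equivalent to $Re(\lambda(A)) = 0$ and $\cS_n = \R^n$.
\end{cor}
\begin{pf}
    Assume these two conditions. The sets $\cZ(\cS_k)$ are nonempty, convex and symmetric, so we can take $z_k = 0$. With $r \equiv 0$ and $\rho_n = \|x_0\|$, the stages drive any $x_0$ to the origin. Proposition~\ref{prop:nec} gives mean dominance, so the system is $0$-resilient, and hence resilient in the sense of \cite{BO}.

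    Conversely, assume resilience in the sense of \cite{BO}. Since $g$ is even, Theorem~\ref{thm:approx} gives $Re(\lambda(A)) = 0$ and $\cZ \neq \emptyset$, whence $0 \in \cZ$. If $\cS_n \neq \R^n$, Lemma~\ref{lem:evade} with $z = 0$ and $r \equiv 0$ shows that no causal controller guarantees reaching the origin from $x_0 \notin \cS_n$. $\quad\blacksquare$
\end{pf}

The rank test of \cite{BO} is the condition $\cS_1 = \R^n$, so we recover the sufficiency part of \cite[Theorem~6]{BO}. The necessity proof given there only covers controls of the form $Bu(t) = z(t) - Cw(t)$ with $z(\cdot)$ chosen in advance. Section~\ref{subsec:exact} shows that a controller with memory can do better.

\section{Error Caused by the Delay}\label{sec:delay}

A delay does not affect whether the error can be bounded, but it does affect its size. The exponent $\nu$ of Theorem~\ref{thm:bounded} is optimal as soon as the faulty actuators excite a longest Jordan chain.

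\begin{prop}
    Let $f = Bu + Cw$ and $Re(\lambda(A)) = 0$. Suppose that some $w_1, w_2 \in \cW$ and $\gamma > 0$ satisfy $\|e^{At}C(w_1 - w_2)\| \ge \gamma t^{\nu-1}$ for all $t > 0$. If system \eqref{eq:sys} is $\rho$-resilient by $(\tau,0)$-feedback, then $\rho \ge \gamma\tau^\nu/(2n\nu)$.
\end{prop}
\begin{pf}
    Take $x_0 = 0$ and a target so distant that $T \ge \tau$. The control on $[0,T]$ does not depend on the values of $w$ on $[T-\tau, T]$. Let $\psi(s) := e^{As}C(w_1 - w_2)$. Some coordinate $i$ satisfies $\int_0^\tau |\psi_i(s)|\,ds \ge \gamma\tau^\nu/(n\nu)$. Consider two undesirable inputs that agree before $T - \tau$. At time $T - s$, for $s \in [0,\tau]$, the first equals $w_1$ if $\psi_i(s) \ge 0$ and $w_2$ otherwise, and the second makes the opposite choice. The two values of $x_i(T)$ differ by $\int_0^\tau |\psi_i(s)|\,ds$, which is therefore at most $2\rho$. $\quad\blacksquare$
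\end{pf}

\section{Examples}\label{sec:examples}

We first evaluate mean dominance on systems with $\cZ = \emptyset$, and then examine exact resilience. Unless stated otherwise, each input ranges over $[-1,1]$.

\subsection{Relative orbital motion}

Consider the planar Clohessy--Wiltshire equations with unit orbital rate, a controlled along-track thruster, and a faulty radial thruster of relative strength $\alpha > 0$:
\begin{equation*}
    \dot x_1 = x_3, \qquad \dot x_2 = x_4, \qquad \dot x_3 = 3x_1 + 2x_4 + \alpha w, \qquad \dot x_4 = -2x_3 + u.
\end{equation*}
The spectrum is $\{0, \pm i\}$ and $\nu = 2$. The free motion conserves $2x_1 + x_4$, so $e^{At}e_3$ is never parallel to $e_4$. All the sets $B\cU \ominus (-e^{At}C\cW)$ are thus empty, and neither \cite{BO} nor \cite{Delay} provides a controller, however small $\alpha$ is.

Here $g(\eta) = |\eta_4| - \alpha|\eta_3|$. The bounded adjoint solutions are
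\begin{equation*}
    \eta(t) = \big( 3a\cos(t+\varphi) + 2b,\ \ 0,\ \ a\sin(t+\varphi),\ \ 2a\cos(t+\varphi) + b \big).
\end{equation*}
The mean of $|\eta_4|$ is a convex and even function of $b$, so $\bar g \ge \frac{2}{\pi}(2 - \alpha)|a|$, with equality when $b = 0$. When $a = 0$ we have $\bar g = |b|$. Hence the system is mean dominant if and only if $\alpha < 2$.

Below this threshold, the spacecraft reaches every target with an error of order at most $(1 + \tau + D)^2$, without measuring $w$. By Theorem~\ref{thm:approx}, no causal controller can make the error arbitrarily small. At or above the threshold, even full knowledge of $w$ gives no uniform bound on the error.

\subsection{Interaction between modes}

For unit cubes, let $\ell$ be an eigenvector of $A^\top$ with a nonzero imaginary eigenvalue. Since $|\cos|$ has mean $2/\pi$, we have $\bar g(Re\,\ell) = \frac{2}{\pi}\big( \|B^\top\ell\|_1 - \|C^\top\ell\|_1 \big)$. If the spectrum of $A$ meets the imaginary axis in a single nonzero conjugate pair, mean dominance therefore reduces to $\|B^\top\ell\|_1 > \|C^\top\ell\|_1$ for the corresponding eigenvectors.

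With several frequencies this test is no longer sufficient. For
\begin{equation*}
    \ddot y_1 + y_1 = u + \alpha w_1, \qquad \ddot y_2 + 2y_2 = u + \alpha w_2,
\end{equation*}
it only requires $\alpha < 1$. The frequencies are rationally independent, so an adjoint solution whose velocity components have amplitudes $a_1, a_2 \ge 0$ gives $\bar g = H(a_1,a_2) - \frac{2\alpha}{\pi}(a_1 + a_2)$. Here $H$ is the mean of $|a_1\cos\varphi_1 + a_2\cos\varphi_2|$ over the torus, as in \cite{FO}. By convexity and symmetry, $H(a_1,a_2) \ge \frac{a_1 + a_2}{2} H(1,1)$, with equality when $a_1 = a_2$. The sum-to-product formula gives $H(1,1) = 8/\pi^2$. The exact condition is thus $\alpha < 2/\pi$.

\subsection{Exact resilience}\label{subsec:exact}

The system $\dot x_1 = x_2 + u_1 + w$, $\dot x_2 = -x_1 + u_2 + w$ has $\cZ = \{0\}$ and $\bar g(\eta) = \frac{2}{\pi}(2 - \sqrt{2})\|\eta\|$. It is $\rho$-resilient for every $\rho > 0$ but not for $\rho = 0$, so Theorems~\ref{thm:approx} and \ref{thm:exact} describe different classes.

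Next, consider
\begin{equation*}
    \dot x_1 = u_1, \qquad \dot x_2 = x_1 + u_2 + u_3 + 2w, \qquad \dot x_3 = u_2 - u_3.
\end{equation*}
We have $\cZ = [-1,1]e_1$ and $\cS_1 = \Span(e_1,e_2)$, so the rank test of \cite{BO} fails. However $\cS_2 = \R^3$, and the system is resilient. This is easily seen directly. First bring $x_3$ to its target value while ignoring $w$. Then set $u_2 = u_3 = -w$ and steer the double integrator $(x_1,x_2)$ with $u_1$. This is a counterexample to the necessity parts of \cite[Theorems~4 and~6]{BO}, under the definition of that paper, in which $u(t)$ may depend on $w([0,t])$.

Finally, asymmetric actuators allow exact resilience even though $w$ can never be fully neutralized. Let
\begin{equation*}
    \dot x_1 = x_2 + u_1 - u_2 + 4w, \qquad \dot x_2 = u_1 + u_2, \qquad u \in [-1,4]^2.
\end{equation*}
Then $\cZ = B[1,2]^2$, so every $z \in \cZ$ has $z_2 \ge 2$, and H\'ajek's system $\dot x = Ax + z$ is not controllable. Nevertheless $\cE = \Span(e_2)$, $\bar g(e_2) = 8$, $\bar g(-e_2) = 2$ and $\cS_1 = \R^2$. By Theorem~\ref{thm:exact}, a causal controller reaches every target exactly.

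\section{Conclusion and Future Work}

For linear systems with imaginary spectrum and compact input sets satisfying Isaacs' condition, mean dominance decides whether all targets can be reached with a uniform error, whether the controller has foresight or only delayed noisy samples. For causal controllers and an arrival time chosen in advance, arbitrarily small errors require exactly one more condition, $\cZ \neq \emptyset$. In the additive polytopic model, zero error requires this condition to be strengthened to $\cS_n = \R^n$.

Some questions are not treated here. We have not characterized exact causal resilience for control sets other than polytopes. For asymmetric inputs, our necessity proofs in Theorems~\ref{thm:approx} and \ref{thm:exact} use an arrival time independent of $w$. Lastly, the constant $K$ may be large, and applications would call for the smallest achievable error.

\appendix
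\section{Supporting Lemmata}\label{apx}

The first lemma extends mean dominance from bounded adjoint solutions to all of them. The other two construct undesirable inputs that defeat a given causal controller. These inputs are built interval by interval, which is legitimate because later values of $w$ do not alter the past trajectory.

\begin{lem}\label{lem:window}
    Let $Re(\lambda(A)) = 0$ and let system \eqref{eq:sys} be mean dominant. There are $h > 0$ and $c \in (0,M]$ such that every solution of $\dot\eta = -A^\top\eta$ satisfies $\int_0^h g(\eta(t))\,dt \ge c\int_0^h \|\eta(t)\|\,dt$.
\end{lem}
\begin{pf}
    Write $-A^\top = S + N$ with commuting real matrices, $S$ diagonalizable over $\mathbb{C}$ and $N$ nilpotent. Then $\eta(t) = e^{St}p(t)$, where $p(t) = e^{Nt}\eta(0)$ is a polynomial of degree less than $n$ and $\dot p = Np$. In particular $\cE = \ker N$. Let $|\cdot|$ be a Euclidean norm preserved by $e^{St}$, and let $M'$ be a Lipschitz constant of $g$ for this norm.

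    Let $m(y)$ be the limit of \eqref{eq:avg} for $F = g$. The function $m$ is positively homogeneous, $M'$-Lipschitz, and equal to $\bar g$ on $\ker N$. By compactness, $m(y) \ge 3c_0|y|$ on $\ker N$ for some $c_0 > 0$. The distance from $y$ to $\ker N$ is at most a constant times $|Ny|$, so for some $K_2$,
    \begin{equation*}
        m(y) \ge 3c_0|y| - K_2|Ny| \quad \text{for all } y \in \R^n.
    \end{equation*}
    Choose $L$ such that the averages \eqref{eq:avg} are within $c_0|y|$ of $m(y)$ for all $s$ and $y$. Let $\mathcal{I}$ be an interval of length $L$. For $s, t \in \mathcal{I}$ we have $|\eta(t) - e^{St}p(s)| \le \int_{\mathcal{I}} |\dot p|$, and hence
    \begin{equation*}
        \int_{\mathcal{I}} g(\eta) \ \ge\ L\big( 2c_0|p(s)| - K_2|\dot p(s)| \big) - M'L\int_{\mathcal{I}} |\dot p|.
    \end{equation*}
    We average over $s \in \mathcal{I}$ and sum over consecutive intervals. For every positive multiple $h$ of $L$, this gives
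    \begin{equation*}
        \int_0^h g(\eta) \ \ge\ 2c_0\int_0^h |p| - (K_2 + M'L)\int_0^h |\dot p|.
    \end{equation*}
    Differentiation is a bounded operator on the finite-dimensional space of polynomials of degree less than $n$, equipped with the norm of $L^1(0,1)$. After rescaling time, $\int_0^h |\dot p| \le (K_3/h)\int_0^h |p|$ with $K_3$ independent of $p$ and $h$. For large $h$ we obtain $\int_0^h g(\eta) \ge c_0\int_0^h |p| = c_0\int_0^h |\eta|$. The equivalence of norms completes the proof. $\quad\blacksquare$
\end{pf}

\begin{lem}\label{lem:empty}
    Let $\cZ = \emptyset$. Then system \eqref{eq:sys} is not $\rho$-resilient by causal controllers for small $\rho > 0$. If moreover $g$ is even, there are $\rho > 0$ and $x_0$ such that, against every causal controller, some $w$ keeps $\|x(t)\| > \rho$ for all $t \ge 0$.
\end{lem}
\begin{pf}
    The function $z \mapsto \max_{\|\eta\| = 1} (\eta^\top z - g(\eta))$ is continuous, positive, and at least $\|z\| - M$. It therefore has a minimum $\gamma > 0$. Choose $\delta > 0$ with $M\|e^{As} - I\| \le \gamma/2$ for $s \in [0,\delta]$, and let $\rho < \gamma\delta/2$. Take $x_0 = 0$ and a target so distant that the arrival time must satisfy $T \ge \delta$. Apply any $w$ before $T - \delta$, set $z := (x_{tg} - e^{A\delta}x(T-\delta))/\delta$, and pick a unit vector $\eta$ with $\eta^\top z - g(\eta) \ge \gamma$. Holding $w = \omega(\eta)$ from then on gives
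    \begin{equation*}
        \eta^\top\big(x_{tg} - x(T)\big) \ge \delta\big( \eta^\top z - g(\eta) - \gamma/2 \big) \ge \gamma\delta/2 > \rho.
    \end{equation*}

    Now let $g$ be even. As $0 \notin \cZ$, some unit vector $\eta$ has $g(\eta) = g(-\eta) = -\gamma$ for a new constant $\gamma \in (0,M]$. Let $r_0 := \gamma/(2\|A\| + 2)$, $\delta := r_0/(8M)$, $\rho := \gamma\delta/4$ and $\|x_0\| > r_0$. At each time $k\delta$, choose $\sigma \in \{-1,1\}$ with $\sigma\eta^\top x(k\delta) \le 0$, and hold $w = \omega(\sigma\eta)$ for a duration $\delta$. Suppose that $\|x(T)\| \le \rho$. We have $\rho \le r_0/2$, and the speed in the ball of radius $r_0$ is at most $2M$. Hence $T \ge 2\delta$ and $\|x\| \le r_0$ on $[T - 2\delta, T]$. This interval contains a time $k\delta \le T - \delta$. From that time until $T$, the quantity $\sigma\eta^\top x$ decreases at rate at least $\gamma/2$, so $\sigma$ never changes. Thus $\|x(T)\| \ge \gamma\delta/2 > \rho$, a contradiction. $\quad\blacksquare$
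\end{pf}

\begin{lem}\label{lem:evade}
    Let $f = Bu + Cw$ with $\cU$ a polytope, let $z \in \cZ$, and let $\dot r = Ar + z$. If $r(0) - x_0 \notin \cS_n$, then against every causal controller some $w$ keeps $r(t) - x(t) \notin \cS_n$ for all $t \ge 0$.
\end{lem}
\begin{pf}
    Write $\cS := \cS_n$. The polyhedron $B\cU \oplus \cS$ is described by finitely many inequalities $\eta_i^\top y \le \max_u \eta_i^\top Bu$ with $\eta_i \in \cS^\perp$. Hence $\cZ(\cS) = \{y : \eta_i^\top y \le g(\eta_i) \text{ for all } i\}$. On the other hand, $\cS_{n+1} = \cS$ implies $\cZ(\cS) = z + \cS$. Call $i$ active if $\eta_i^\top z = g(\eta_i)$. For every $\xi \notin \cS$, some active $i$ has $\eta_i^\top\xi > 0$, since otherwise $z + s\xi \in \cZ(\cS)$ for small $s > 0$.

    Let $\psi(\xi)$ be the maximum of $\eta_i^\top\xi$ over the active indices. It vanishes on $\cS$ and, by compactness, is at least a positive multiple of the distance from $\xi$ to $\cS$. Each form $\eta_i^\top A$ vanishes on $\cS$. There is thus $L > 0$ with $|\eta_i^\top A\xi| \le L\psi(\xi)$ for all $i$ and $\xi$.

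    Let $\xi := r - x$ and $t_0 := 0$. Given $t_j$ with $\psi_j := \psi(\xi(t_j)) > 0$, pick an active $i$ with $\eta_i^\top\xi(t_j) = \psi_j$. Hold $w = \omega(\eta_i)$ until $\psi(\xi)$ reaches $2\psi_j$ or a duration $1/(4L)$ has elapsed, whichever comes first, and call this time $t_{j+1}$. On $[t_j, t_{j+1}]$, inequality \eqref{eq:saddle} gives
    \begin{equation*}
        \tfrac{d}{dt}\, \eta_i^\top\xi = \eta_i^\top A\xi + g(\eta_i) - \eta_i^\top f(u,w) \ge -2L\psi_j,
    \end{equation*}
    so $\psi(\xi) \ge \psi_j/2 > 0$. If the times $t_j$ had a finite limit, all but finitely many steps would double $\psi(\xi)$. This is impossible because $\xi$ is bounded on bounded intervals. Hence $\psi(\xi(t)) > 0$ for all $t \ge 0$. $\quad\blacksquare$
\end{pf}

\end{document}
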